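# Ties Determine the Price of Uniform Stability: From Target-Embedding Autoencoders to General Nonconvex Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability guarantees for supervised autoencoders are proved with part of the network frozen, which makes training convex. This paper determines how stable an accurate learner can be when every component is trained. For autoencoders and for general learning problems, the answer depends on one integer, the *tie order* $j$: the number of test distributions needed to detect that a set of risk minimizers is not convex. At excess risk $\epsilon$ and confidence $1-\delta$, the optimal uniform stability has order $\delta^{-1/j}/(\epsilon N)$ for randomized learners and $\delta^{-1/j}/\sqrt N$ for deterministic symmetric learners, each capped at one. The lower bounds need only compactness and continuity, and we match them under regularity assumptions. In distribution-free learning, $j$ is finite unless the problem is convex-like. Linear target-embedding autoencoders have $j=2$, and typical nonlinear networks have $j=1$. A classical stability argument can therefore prove no rate better than $N^{-1/3}$ and $N^{-1/4}$ for them, although empirical risk minimization attains $N^{-1/2}$.

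## 1 Introduction

A target-embedding autoencoder (TEA) predicts a high-dimensional target through a narrow latent code, and uses the same decoder to reconstruct targets. Jarrett & van der Schaar (2020) explain the success of this design by proving $O(1/N)$ uniform stability in the linear case. Le et al. (2018) give a similar account of feature reconstruction. Both theorems concern the shared layer, with the other weights held fixed. They do not say whether learning the whole representation can be stable.

We ask this question for all training procedures at once: given a model, how stable can *any* accurate learner be? Linear TEAs suggest what to look for. When two eigenvalues of the data cross, the optimal decoders form a circle. A stable learner must sometimes pass through the interior of this circle, where every hypothesis is bad. It can keep this event rare because the crossing has codimension two. We show that an obstruction of this kind occurs in every problem that is not convex-like, and that its codimension determines the optimal stability.

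The paper makes three contributions. First, we define the tie order and prove lower bounds in terms of it for every learner (Theorem 1). Second, we construct learners that match these bounds in sample size, accuracy and confidence simultaneously (Theorem 2). The resulting rates form a discrete sequence,
$$N^{-1/4},\ N^{-1/3},\ N^{-3/8},\ \dots,\ N^{-j/(2j+2)},\ \dots$$
Third, we compute the tie order for linear TEAs and nonlinear networks, characterize when it is infinite, and show that every value occurs (Theorem 3).

## 2 Ties in Target-Embedding Autoencoders

A TEA has a predictor $u:\mathcal X\to\mathbb R^k$, an encoder $e:\mathcal Y\to\mathbb R^k$, and a decoder $\theta$. With reconstruction weight $\lambda\in[0,1)$, its quadratic loss is
$$(1-\lambda)\,|y-\theta(u(x))|^2+\lambda\,|y-\theta(e(y))|^2. \tag{1}$$
In a linear TEA, the maps $(\theta,u,e)$ are matrices $(\Theta,W_u,W_e)$. Setting $\lambda=0$ scores prediction alone. A lower bound for that case applies however the predictor was obtained, including by staged or joint training with a reconstruction loss.

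More generally, a *problem* consists of a compact set $\mathcal H\subset\mathbb R^p$ of hypotheses, a loss $\ell:\mathcal H\times\mathcal W\to[0,1]$ continuous in $h$, and a family $\mathcal P$ of distributions on the example space $\mathcal W$. We rescale bounded losses without comment. The risk is $R_\mu(h)=\mathbb E_{w\sim\mu}\ell(h,w)$, and the excess risk is $R_\mu(h)-\min_{\mathcal H}R_\mu$. A finitely supported distribution is *interior* if $\mathcal P$ contains all sufficiently close distributions on the same support.

**Definition 1 (Tie Order).** The tie order is the least $j\ge1$ for which there exist an interior $\mu_0$, and distributions $\mu_1,\dots,\mu_j$ on its support, such that
$$\big\{(R_{\mu_1}(h),\dots,R_{\mu_j}(h)) : h\text{ minimizes }R_{\mu_0}\big\}$$
is not convex. If there is no such integer, $j=\infty$.

Two isolated minimizers with different losses can be detected by one test distribution. A circle of minimizers needs two, since each of its one-dimensional images is an interval. Symmetries of the weights that preserve the loss play no role.

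## 3 Stability-Based Guarantees and Their Limits

A learner maps a sample $\mathcal D\in\mathcal W^N$ and an independent seed $\omega$ to $A(\mathcal D;\omega)\in\mathcal H$. It is *classical* if it is deterministic and ignores the order of the sample, as in Bousquet & Elisseeff (2002).

**Definition 2 (Accuracy).** A learner is $(\epsilon,\delta)$-accurate if, for every $\mu\in\mathcal P$ and $\mathcal D\sim\mu^N$, its excess risk exceeds $\epsilon$ with probability at most $\delta$.

**Definition 3 (Uniform Stability).** For $q\in[1,\infty]$, a learner is $\gamma$-stable in $L^q$ if
$$\big\|\ell(A(\mathcal D;\omega),w)-\ell(A(\mathcal D';\omega),w)\big\|_{L^q(\omega)}\le\gamma$$
for all $w$ and all samples $\mathcal D,\mathcal D'$ that differ in one entry.

Analyses of stochastic gradient descent typically bound the case $q=1$ (Hardt et al., 2016). The case $q=\infty$ yields high-probability generalization bounds (Feldman & Vondrák, 2019). For classical learners all $q$ agree.

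Let $\gamma_q$ be the infimum of $\gamma$ over $(\epsilon,\delta)$-accurate learners, and let $\gamma_{\rm cl}$ be the infimum over classical ones. For finite $j$, define
$$\bar\delta=\max\{\delta,(\epsilon N)^{-j}\},\qquad \Gamma_{q,j}=\frac{\bar\delta^{\,-(1/j-1/q)_+}}{\epsilon N},\qquad \Gamma_{{\rm cl},j}=\min\Big\{1,\frac{\delta^{-1/j}}{\sqrt N}\Big\}.$$
In particular, $\Gamma_{\infty,j}=\min\{1,\delta^{-1/j}/(\epsilon N)\}$. The positive constants $c,C$ may change between occurrences. They depend on the problem and on $q$, but never on $N$, $\epsilon$, $\delta$ or the learner.

**Theorem 1 (Lower Bound).** *Every problem of finite tie order $j$ satisfies*
$$\gamma_q\ge c\,\Gamma_{q,j}\quad\text{and}\quad\gamma_{\rm cl}\ge c\,\Gamma_{{\rm cl},j}$$
*whenever $N^{-1/2}\le\epsilon\le c$ and $0<\delta\le c$.*

*Proof.* Appendix A.

The converse holds under either of two assumptions. Below, *definable* refers to a fixed o-minimal expansion of the real field (van den Dries, 1998). This includes everything built from polynomials, maxima, exponentials and logarithms (Wilkie, 1996), and hence ReLU, tanh and GRU networks.

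**Assumption 1 (Finitely Many Moments).**

- (a) The loss is $\ell(h,w)=a_h+\langle v_h,\psi(w)\rangle$ for a bounded $\psi:\mathcal W\to\mathbb R^D$. Moreover, $\mathcal P=\{\mu:\mathbb E_\mu\psi\in\Omega\}$ for a nonempty open convex set $\Omega\subset\operatorname{conv}\psi(\mathcal W)$.
- (b) The set $\mathcal L=\{(a_h,v_h):h\in\mathcal H\}$ is definable.
- (c) Let $\mathcal L_*\subset\mathcal L$ consist of the vectors that are optimal for some $\mu\in\mathcal P$. There is a Lipschitz map $\sigma:\mathcal L_*\times[0,1]\to\mathcal L$ such that $\sigma(\cdot,1)$ is the identity and $\sigma(\cdot,0)$ is constant.

**Assumption 2 (Lipschitz Weights).** $\mathcal H=[-1,1]^p$, and $\ell(h,w)$ is Lipschitz in $h$, uniformly in $w$.

**Remark 1.** The representation in (a) holds for linear TEAs, and for every model on a finite example space. In both of our applications, $\sigma$ scales the last layer toward zero. Assumption 2 places no restriction on the example space.

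A classical learner has no randomness except that of its sample. Its upper bound therefore concerns the nondegenerate subfamily
$$\mathcal P_\eta=\{\mu:\operatorname{dist}(\mathbb E_\mu\psi,\Omega^c)>\eta,\ \operatorname{Cov}_\mu\psi\succ\eta I\}.$$

**Theorem 2 (Upper Bound).** *Let $C\sqrt{\log(1/\delta)/N}\le\epsilon\le c$ and $0<\delta\le c$.*

1. *Under Assumption 1 with $j<\infty$, we have $\gamma_q\asymp\Gamma_{q,j}$ for every $q\ne j$. For $q=j$, we have $\gamma_q\le C\,\Gamma_{q,j}\log^{1/j}(2/\bar\delta)$.*
2. *Under Assumption 1 with $j<\infty$, we have $\gamma_{\rm cl}\asymp\Gamma_{{\rm cl},j}$ on $\mathcal P_\eta$, for each sufficiently small fixed $\eta>0$.*
3. *Under Assumption 1(a) with $j=\infty$, we have $\gamma_{\rm cl}\le C/(\epsilon N)$.*
4. *Under Assumption 2, we have $\gamma_q\le C\,\Gamma_{q,1}$ for every $q$. This is sharp when $j=1$.*

*Proof.* Appendix B.

**Corollary 1 (Attainable Guarantees).** *Let $j<\infty$, and write $\mathcal E$ for a learner's worst-case expected excess risk.*

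- *(a) No sequence of learners has both $\mathcal E\to0$ and stability $O(1/N)$, for any $q$.*
- *(b) For a small constant $\epsilon$, $\delta=N^{-j}$, and large $N$, we have $\gamma_\infty\ge c$.*
- *(c) For large $N$, every classical $\gamma$-stable learner has $\gamma+\mathcal E\ge cN^{-j/(2j+2)}$. This rate is attained in the setting of Theorem 2(2).*

*Proof.* By Markov's inequality, a learner is $(\epsilon,\mathcal E/\epsilon)$-accurate. For (a), apply Theorem 1 with arbitrarily small fixed $\epsilon$. For (b), note that $\Gamma_{\infty,j}=1$. For (c), a constant $\epsilon$ gives either $\mathcal E\ge c$ or $\gamma\ge c\min\{1,\mathcal E^{-1/j}N^{-1/2}\}$, and the bound follows. It is attained by taking $\epsilon=\delta=N^{-j/(2j+2)}$. ∎

**Remark 2.** The usual stability argument bounds $\mathcal E$ by $\gamma$ plus the training suboptimality. That bound is at least $\max\{\gamma,\mathcal E\}$. Part (c) thus limits what the argument can prove for any classical learner, whatever regularizer or auxiliary task it uses.

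## 4 Related Work

The results connect stability theory, topological obstructions in statistics, and the geometry of minimizers.

**Stability and accuracy.** The passage from stability to generalization is well understood (Bousquet & Elisseeff, 2002; Feldman & Vondrák, 2019; Bousquet et al., 2020; Dewasurendra, 2026). Our subject is which stability parameters are attainable. Shalev-Shwartz et al. (2010) show that every learnable problem has a stable randomized learner when losses are averaged over the seed, and Dagan & Feldman (2020) give rates for classification. Charles & Papailiopoulos (2018) treat nonconvex losses under growth conditions. Yuan & Li (2022) boost confidence by selecting among stable runs, without requiring the selection to be stable.

The closest quantitative work is by Chakraborty et al. (2026), who find stability-constrained minimax risks for mean estimation and nonparametric regression. The $1/(\epsilon N)$ part of Theorem 1 is a two-point argument like theirs. To our knowledge, the tie order, the confidence exponents and their matching constructions are new.

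**Obstructions to stability.** Kutin & Niyogi (2002) observe that deterministic binary classifiers cannot be nontrivially uniformly stable. Xu et al. (2012) prove a conflict between stability and sparsity. Kainen et al. (1999) show that best approximation by neural networks is discontinuous. Ellis (2013) is the closest conceptual predecessor: he uses topology to bound the dimension and measure of the singular sets of statistical procedures, including plane fitting, and considers the chance of data falling near them. Chase et al. (2023) use fixed-point arguments against replicability. Here learners may be randomized and may fail on some samples, and we determine the resulting trade-off.

**Geometry of minimizers.** Several ingredients are borrowed.

- Real eigenvalue crossings have codimension two, as von Neumann and Wigner observed.
- Lemma 2 combines a dimension bound of Anderson & Klee (1952) with a covering argument from tame geometry (Yomdin & Comte, 2004).
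- Randomly shifting a singular set is standard for Sobolev maps (Hardt & Lin, 1987), and distance to instability is used in private estimation (Dwork & Lei, 2009).
- Theorem 2(4) uses the isolation argument of Mulmuley et al. (1987).
- Theorem 3(c) adapts the dimension count for tight and taut immersions (Kuiper, 1970; Carter & West, 1972).
- The classical lower bound was suggested by Gromov's (2003) waist inequality, although its proof does not use that inequality.

## 5 Applications and Discussion

### 5.1 Main Results

**Theorem 3 (Values of the Tie Order).**

**(a) Convex-like problems.** *Let $\mathcal P$ contain all distributions. Then $j=\infty$ if and only if, for all $h_0,h_1$, some $h$ satisfies*
$$\ell(h,w)\le\tfrac12\ell(h_0,w)+\tfrac12\ell(h_1,w)\quad\text{for every }w.$$

**(b) Linear TEAs.** *Let $(x,y)$ range over the unit ball of $\mathbb R^{d_x+d_y}$, with $1\le k<\min\{d_x,d_y\}$. Fix $0<\alpha<1/(4d_x+4d_y)$, and bound the operator norms of $\Theta,W_u,W_e$ by $1/\alpha$. Let $\mathcal P$ consist of the distributions whose second-moment matrix satisfies $M\succ\alpha I$ and $\operatorname{tr}M<1$. For every $\lambda\in[0,1)$, the loss (1) satisfies Assumption 1 and has $j=2$. The lower bounds hold even if only the prediction loss is required to be stable.*

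**(c) Nonlinear networks.** *Consider the loss $|h(x)-y|^2$ on $\mathcal X\times\mathcal Y$, with $0$ in the interior of $\operatorname{conv}\mathcal Y$. Suppose that each $h(x)$ is continuous and definable in the $p$ weights, and that the set of predictors is closed under multiplication by scalars in $[-1,1]$. If the predictors span more than $p(p+3)/2$ dimensions, then $j=1$ for the family of all distributions. If $\mathcal X\times\mathcal Y$ is finite, the family of full-support distributions also has $j=1$ and satisfies Assumption 1.*

**(d) Other orders.** *Every positive integer is the tie order of a problem satisfying Assumption 1.*

*Proof.* Appendix C.

The condition in (a) is the midpoint form of Fan's (1953) convex-likeness. The scaling condition in (c) holds for a linear output layer with symmetric weight bounds. The dimension condition holds, for example, for tanh networks of any width and depth on an input set with interior, since they span an infinite-dimensional space.

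*Table 1: Optimal orders under the conditions of Theorem 2. Stability values are capped at one.*

| Model | $j$ | $\gamma_\infty$ | $\gamma_{\rm cl}$ | Best classical $\gamma+\mathcal E$ |
|---|---|---|---|---|
| Nonlinear TEA, prediction loss | 1 | $1/(\epsilon\delta N)$ | $1/(\delta\sqrt N)$ | $N^{-1/4}$ |
| Linear TEA | 2 | $1/(\epsilon\sqrt\delta N)$ | $1/\sqrt{\delta N}$ | $N^{-1/3}$ |
| Linear TEA, $W_u,W_e$ frozen | $\infty$ | $O(1/(\epsilon N))$ | $O(1/(\epsilon N))$ | $O(N^{-1/2})$ |

### 5.2 Sensitivities

**Moment of the seed.** The tie order is a critical moment. Under Assumption 1, high confidence has no cost in $L^q$ stability for $q<j$, and a polynomial cost for $q>j$. For the networks in Theorem 3(c), every $q>1$ incurs this cost. Requiring uniform stability for only half of the seeds does not help, because conditioning on those seeds at most doubles $\delta$.

**Reconstruction weight.** On the family in Theorem 3(b), changing $\lambda$ moves the ties but preserves their order. A prior on the data can improve the exponents by excluding ties from $\mathcal P$.

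**Order of the sample.** For deterministic learners that use the order of their sample, our results place the optimum between $\Gamma_{\infty,j}$ and $\Gamma_{{\rm cl},j}$. At the smallest $\epsilon$ allowed by Theorem 2, these differ by a factor $O(\sqrt{\log(1/\delta)})$.

### 5.3 Discussion

Our results are consistent with the theorem of Jarrett & van der Schaar (2020), because freezing $W_u$ and $W_e$ makes the problem convex. They show that, on the family of Theorem 3(b), its $O(1/N)$ conclusion cannot extend to any uniformly consistent method that trains all the weights.

The bounds are worst-case over $\mathcal P$ and concern learners that output a member of $\mathcal H$. Their constants depend on the model, including its dimension. We do not claim that the optimal learners are computationally efficient. The logarithm at $q=j$ and the exact rate for deterministic order-dependent learners remain open.

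## References

- R. D. Anderson and V. L. Klee. Convex functions and upper semi-continuous collections. *Duke Math. J.*, 1952.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- S. Carter and A. West. Tight and taut immersions. *Proc. London Math. Soc.*, 1972.
- A. Chakraborty, Y. Luo, and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.
- Z. Charles and D. Papailiopoulos. Stability and generalization of learning algorithms that converge to global optima. *ICML*, 2018.
- Z. Chase, S. Moran, and A. Yehudayoff. Replicability and stability in learning. arXiv:2304.03757, 2023.
- Y. Dagan and V. Feldman. PAC learning with stable and private predictions. *COLT*, 2020.
- P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
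- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
- S. P. Ellis. Singularity of data analytic operations. arXiv:1307.7624, 2013.
- P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, 1975.
- C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrsch. Verw. Gebiete*, 1966.
- K. Fan. Minimax theorems. *PNAS*, 1953.
- V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.
- M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.
- M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better. *ICML*, 2016.
- R. Hardt and F.-H. Lin. Mappings minimizing the $L^p$ norm of the gradient. *Comm. Pure Appl. Math.*, 1987.
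- D. Jarrett and M. van der Schaar. Target-embedding autoencoders for supervised representation learning. *ICLR*, 2020.
- P. Kainen, V. Kůrková, and A. Vogt. Approximation by neural networks is not continuous. *Neurocomputing*, 1999.
- N. H. Kuiper. Minimal total absolute curvature for immersions. *Invent. Math.*, 1970.
- S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. *UAI*, 2002.
- L. Le, A. Patterson, and M. White. Supervised autoencoders. *NeurIPS*, 2018.
- K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.
- S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
- A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.
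- H. Xu, C. Caramanis, and S. Mannor. Sparse algorithms are not stable. *IEEE TPAMI*, 2012.
- Y. Yomdin and G. Comte. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- X.-T. Yuan and P. Li. Boosting the confidence of generalization for $L_2$-stable randomized learning algorithms. arXiv:2206.03834, 2022.

## A Proof of Theorem 1

We turn the learner into a random vector field on a $j$-dimensional cube of distributions. Accuracy makes the field nonzero and outward-pointing with high probability at each point. Too much stability would make it so everywhere, contradicting Brouwer's theorem. Both target bounds are at most one, so we may assume that the learner's stability $\gamma$ is below a small constant.

**Step 1: The geometry of a tie.** Take $\mu_0,\dots,\mu_j$ from Definition 1, and put
$$\Delta(h)=R_{\mu_0}(h)-\min R_{\mu_0},\qquad T(h)=\big(R_{\mu_i}(h)-R_{\mu_0}(h)\big)_{i=1}^j.$$
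The compact set $F=\{T(h):\Delta(h)=0\}$ is not convex. It affinely spans $\mathbb R^j$, since otherwise fewer coordinates would detect its nonconvexity. Hence some interior point $z_0$ of $\operatorname{conv}F$ lies outside $F$. By compactness, there is $r\in(0,1]$ such that $B(z_0,r)\subset\operatorname{conv}F$, and such that $|T(h)-z_0|\le r$ implies $\Delta(h)\ge r$. Set
$$f(h)=\frac{z_0-T(h)}r,\quad \rho=\frac{4\epsilon}r,\quad Q=[-\rho,\rho]^j,\quad \nu_t=\mu_0+\sum_i t_i(\mu_i-\mu_0).$$
For small $\epsilon$, every $\nu_t$ with $t\in Q$ belongs to $\mathcal P$, and its masses are bounded below by a constant. Comparing with the minimizers of $R_{\mu_0}$ gives
$$R_{\nu_t}(h)-\min R_{\nu_t}\ \ge\ \Delta(h)+\langle t,T(h)\rangle-\min_{z\in F}\langle t,z\rangle\ \ge\ \Delta(h)+r\big(|t|-\langle t,f(h)\rangle\big). \tag{2}$$

Call $z\in\mathbb R^j$ *$b$-good at $t$* if $|z|\ge b$ and, when $t\in\partial Q$, also $\langle z,t\rangle\ge b|t|$. If $h$ has excess risk at most $\epsilon$ under $\nu_t$, then $f(h)$ is $\frac12$-good at $t$. Indeed, by (2), failure of the first condition costs at least $r>\epsilon$, and failure of the second costs at least $r\rho/2=2\epsilon$.

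**Lemma 1.** *There is a constant $M_0$ with the following property. Divide $Q$ into $M^j$ equal cubes, where $M\ge M_0$. Let $g:Q\to\mathbb R^j$ be continuous with $|g|\le\max|f|$, and suppose that $g(t)$ is $\frac14$-good at every grid vertex $t$. Then $g$ oscillates by more than $\frac18$ on some cube.*

*Proof.* Otherwise $g$ never vanishes. Each $t\in\partial Q$ shares a cube with a vertex in $\partial Q$, so $\langle g(t),t/|t|\rangle\ge\frac18-C/M>0$. By Brouwer's theorem, the map $t\mapsto-\rho g(t)/|g(t)|_\infty$ has a fixed point. This point lies in $\partial Q$ and satisfies $\langle g(t),t\rangle<0$, a contradiction. ∎

**Step 2: From a learner to a field.** Write the support of $\mu_0$ as $w_1,\dots,w_{n+1}$, and identify distributions on it with their first $n$ masses. Draw one uniform permutation $\pi$ of the $N$ positions. For an empirical distribution $x\in N^{-1}\mathbb Z^n$, let $\mathcal D_x$ be the corresponding sorted sample, permuted by $\pi$. Put $\Phi(x)=f(A(\mathcal D_x;\omega))$, and interpolate multilinearly on lattice cubes. Since $N^{-1/2}\le\epsilon\le c$, all cubes used below lie inside the simplex.

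Let $O(x)$ be the diameter of the vertex values on the lattice cube containing $x$. The samples at two vertices of a cube differ in at most $n^2$ positions, and $f(h)$ is affine in the losses $\ell(h,w_i)$. Therefore
$$\|O(x)\|_{L^q(\omega,\pi)}\le C\gamma,\qquad |\nabla\Phi(x)|\le CN\,O(x)\ \text{ inside each cube}. \tag{3}$$

Let $J=[-N^{-1/2},N^{-1/2}]^n$. Let $\xi\in J$ be independent of $(\omega,\pi)$, with density at most $2^{jn}$ times the uniform density. We claim that, for every $t\in Q$,
$$\Pr\big[\Phi(\nu_t+\xi)\text{ is not }\tfrac14\text{-good at }t\big]\le C_1\beta,\qquad \beta=\delta+\gamma^q, \tag{4}$$
where $\gamma^\infty=0$.

To see this, let $b(x)$ be the probability that $\Phi(x)$ is not $\frac12$-good at $t$. If $x$ is drawn as the empirical distribution of $N$ examples from $\nu_t$, then $\mathcal D_x\sim\nu_t^N$. Step 1 thus gives $\mathbb E\,b(x)\le\delta$. By Stirling's formula, each lattice point within $CN^{-1/2}$ of $\nu_t$ has multinomial probability at least $cN^{-n/2}$. The sum of $b(x)$ over these points is therefore at most $CN^{n/2}\delta$.

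Only these points can be vertices of the cube containing $\nu_t+\xi$, and each is a vertex with probability at most $CN^{-n/2}$. So all vertex values are $\frac12$-good except with probability $C\delta$. By (3), we also have $O(\nu_t+\xi)\le\frac14$ except with probability $C\gamma^q$. Together these prove (4).

**Step 3: Randomized learners.** Take $\xi$ uniform on $J$, and let $g(t)=\Phi(\nu_t+\xi)$. By (3), the random variable $|\nabla g(t)|$ has $L^q$ norm at most $C\gamma N$ for each $t$.

With probability at least $\frac12$, $g$ is $\frac14$-good at both points $(\pm\rho,0,\dots,0)$. Its first coordinate then changes by at least $\frac12$ between them. Integrating the gradient along this segment gives $\frac14\le C\gamma N\rho$. This proves the bound for $q\le j$.

Now let $q>j$. Choose $M=\lfloor c\beta^{-1/j}\rfloor$ so that $(M+1)^jC_1\beta<\frac12$. Since $\beta$ is small, $M\ge M_0$. By (4) and Markov's inequality, there is an outcome for which every grid vertex is $\frac14$-good and
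$$\|\nabla g\|_{L^q(Q)}\le C\gamma N\rho^{j/q}.$$
Morrey's inequality bounds the oscillation on a cube of side $s$ by $Cs^{1-j/q}\|\nabla g\|_{L^q}$. Lemma 1 therefore gives
$$\tfrac18\le C(\rho/M)^{1-j/q}\gamma N\rho^{j/q},\qquad\text{so}\qquad \gamma\ge\frac{c\,\beta^{-(1/j-1/q)}}{\epsilon N}.$$
If $\gamma^q\le\bar\delta$, then $\beta\le2\bar\delta$ and we are done. Otherwise $\gamma>\bar\delta^{1/q}\ge\Gamma_{q,j}$, because $\bar\delta^{-1/j}\le\epsilon N$.

**Step 4: Classical learners.** Here $\Phi$ is deterministic and $C\gamma N$-Lipschitz. This lets us choose the shift $\xi$ independently in different parts of $Q$.

Divide $Q$ into $\lfloor\rho\sqrt N\rfloor^j$ equal blocks. Their side is between $2N^{-1/2}$ and $3N^{-1/2}$. Attach independent uniform elements of $J$ to the block corners, and interpolate multilinearly to obtain a $C$-Lipschitz map $\xi:Q\to J$. At each $t$, some interpolation weight is at least $2^{-j}$. Hence $\xi(t)$ satisfies the density condition for (4).

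The field $g(t)=\Phi(\nu_t+\xi(t))$ is $C\gamma N$-Lipschitz. Subdivide each block into $K^j$ cubes, with $K=\lceil M_0+C\gamma\sqrt N\rceil$ large enough that $g$ oscillates by at most $\frac18$ on each cube. Call a block bad if $g$ fails to be $\frac14$-good at one of its subdivision vertices. By (4) with $q=\infty$, this has probability at most $b=C_1(K+1)^j\delta$. The event is independent of the joint status of all blocks that share no corner with the given one.

The Lovász local lemma (Erdős & Lovász, 1975) states that finitely many events of probability at most $b$, each mutually independent of all but $d-1$ others, can all be avoided if $\mathrm e\,bd\le1$. Here $d=3^j$. By Lemma 1, some block is always bad, so
$$\mathrm e\,3^jC_1(K+1)^j\delta>1.$$
For small $\delta$, this gives $\gamma\sqrt N\ge c\,\delta^{-1/j}$. ∎

## B Proof of Theorem 2

For parts 1–3, we solve a regularized problem over the convex hull of the losses. Away from a set of codimension $j$, the solution is the loss of an actual hypothesis. Near that set, we shrink toward a default hypothesis.

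**Step 1: The convex relaxation.** Every $m\in\Omega$ is the mean of $\psi$ under a finitely supported distribution on whose support $\psi$ affinely spans $\mathbb R^D$. Call such a distribution *spanning*. Averaging a witness $\mu_0$ with a spanning distribution of the same mean preserves its minimizers. Hence $\mathcal P_\eta$ has tie order $j$ for small $\eta$, and Theorem 1 supplies all the lower bounds.

Let $V\ge1$ bound $|v|$ on the compact set $\mathcal L$. For $m\in\mathbb R^D$, define
$$F(m)=\operatorname*{argmin}_{(a,v)\in\mathcal L}\big(a+\langle v,m\rangle\big),\qquad \Sigma=\{m:\dim\operatorname{aff}F(m)\ge j\}.$$
The set $F(m)$ is convex for $m\in\Omega\setminus\Sigma$. Indeed, take a spanning distribution of mean $m$. The losses at fewer than $j$ of its support points form affine coordinates on $\operatorname{aff}F(m)$, and Definition 1 applies to these point masses.

For $s>0$, let $\phi_s(m)=(a,v)$ minimize $a+\langle v,m\rangle+\frac s2|v|^2$ over $\operatorname{conv}\mathcal L$. By first-order optimality, this is equivalent to
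$$(a,v)\in\operatorname{conv}F(m+sv). \tag{5}$$
Let $(a',v')=\phi_{s'}(m')$, and put $n=m+sv$ and $n'=m'+s'v'$. By (5),
$$-\langle v-v',n'\rangle\le a-a'\le-\langle v-v',n\rangle.$$
Thus $\langle v-v',n-n'\rangle\le0$. Expanding $n-n'$ gives
$$s|v-v'|\le|m-m'|+V|s-s'|,\qquad |a-a'|\le\max\{|n|,|n'|\}\,|v-v'|. \tag{6}$$
In particular, $\phi_s(m)$ is unique.

**Lemma 2.** *Let $j<\infty$ and $0<s\le R$. The intersection of $\Sigma$ with any ball of radius $R$ can be covered by $C(R/s)^{D-j}$ balls of radius $s$.*

*Proof.* Let $v(x)$ be the second component of $\phi_1(x)$. By (6), the map $x\mapsto x+v(x)$ is Lipschitz. By (5), its fiber over $m$ contains $m-v$ for every $(a,v)\in\operatorname{conv}F(m)$. For $m\in\Sigma$, these points form a convex set of dimension at least $j$. Such a set meets a plane obtained by fixing $j$ coordinates at rational values. So $\Sigma$ lies in countably many Lipschitz images of $\mathbb R^{D-j}$, and its projection onto any $D-j+1$ coordinates is null.

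It follows that some translate of the grid of mesh $s$ has no face of dimension below $j$ meeting $\Sigma$. In each closed grid cube that meets $\Sigma$, choose a face of least dimension $i\ge j$ that meets it. The relative boundary of this face misses $\Sigma$. Its relative interior therefore contains a whole connected component of the intersection of $\Sigma$ with the face's affine span.

By o-minimality, the affine sections of the definable set $\Sigma$ have a bounded number of components. There are at most $C(R/s)^{D-i}$ relevant grid planes of dimension $i$, and each face belongs to at most $2^D$ cubes. Summing over $i\ge j$ proves the lemma. ∎

**Step 2: The learner.** Fix a closed ball $B(m_0,2r_0)\subset\Omega$. Take parameters $0<\kappa\le\frac12$, $0<s_0\le\kappa r_0/2$, and $\xi\in B(m_0,r_0)$. With $\hat m$ the sample mean of $\psi$, put
$$\tilde m=(1-\kappa)\operatorname{proj}_{\bar\Omega}(\hat m)+\kappa\xi.$$
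By convexity, $B(\tilde m,\kappa r_0)\subset\Omega$. For any $m$ with this property, define
$$d(m)=\min\{\operatorname{dist}(m,\Sigma),\kappa r_0\},\quad s(m)=\frac{d(m)}{2V},\quad \tau(m)=\min\Big\{1,\Big(\frac{d(m)}{s_0}-1\Big)_+\Big\}.$$
If $\tau(m)>0$, set $G(m)=\sigma(\phi_{s(m)}(m),\tau(m))$. Otherwise, let $G(m)$ be the constant value of $\sigma(\cdot,0)$.

This is well defined. The point $m+s(m)v$ in (5) is within $d(m)/2$ of $m$, so it lies in $\Omega\setminus\Sigma$. There $F$ is convex, and hence $\phi_{s(m)}(m)\in\mathcal L_*$. The learner outputs the lexicographically first hypothesis with coefficient vector $G(\tilde m)$.

*Stability.* We claim that
$$|G(m)-G(m')|\le\frac{C|m-m'|}{\max\{d(m),s_0\}}.$$
First, $\tau$ satisfies this bound. If $d(m)\le4s_0$, use its Lipschitz constant $1/s_0$. If $d(m)>4s_0$, then either both values of $\tau$ equal one or $|m-m'|\ge d(m)/2$. When one value of $\tau$ is zero, the claim now follows from the Lipschitz property of $\sigma$. When both are positive, we have $d(m)>s_0$, and (6) gives the same bound for $\phi_{s(m)}(m)$.

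Replacing one example moves $\tilde m$ by at most $C/N$. Since losses lie in $[0,1]$, every loss changes by at most
$$\frac{C}{N\max\{d(\tilde m),\bar s\}},\qquad \bar s=\max\{s_0,1/N\}. \tag{7}$$

*Accuracy.* Write $m_\mu=\mathbb E_\mu\psi$. If $d(\tilde m)\ge2s_0$, the output is optimal at a moment vector within $\kappa r_0$ of $\tilde m$. Its excess risk is then at most
$$C\big(|\hat m-m_\mu|+\kappa\big). \tag{8}$$
Take $\kappa=c\epsilon$. By Hoeffding's inequality, $|\hat m-m_\mu|\le\kappa$ except with probability $\delta/2$. It remains to control the event $d(\tilde m)<2s_0$.

If $j=\infty$, then $\Sigma$ is empty. Taking $\xi=m_0$ and $s_0=\kappa r_0/2$ makes $\tau\equiv1$, so $\sigma$ is not needed. This proves part 3. Taking instead $\kappa\asymp N^{-1/2}$ in (7) and (8) gives the last entry of Table 1.

**Step 3: Randomized learners.** Take $\xi$ uniform on $B(m_0,r_0)$. For each fixed sample, $\tilde m$ is uniform on a ball of radius $\kappa r_0$. Lemma 2 gives
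$$\Pr[d(\tilde m)<s]\le C(s/\kappa)^j\quad\text{for all }s>0.$$
Thus $s_0=c\kappa\delta^{1/j}$ ensures accuracy, and $\bar s\asymp\kappa\bar\delta^{1/j}$. For $q=\infty$, the result follows directly from (7). For finite $q$,
$$\mathbb E\max\{d(\tilde m),\bar s\}^{-q}\le C\int_{\bar s}^\infty s^{-q-1}\min\{1,(s/\kappa)^j\}\,ds\le \frac{C}{\kappa^q}\times\begin{cases}1,&q<j,\\ \log(2/\bar\delta),&q=j,\\ \bar\delta^{\,1-q/j},&q>j.\end{cases}$$
Together with (7), this proves part 1.

**Step 4: Classical learners.** Take $\xi=m_0$ and $s_0=c\,\delta^{1/j}N^{-1/2}$. If $s_0<1/N$, the target stability has constant order, and empirical risk minimization suffices. Otherwise, (7) gives the required stability, and we check accuracy.

On the event $|\hat m-m_\mu|\le\kappa\le\eta$, the point $\tilde m$ equals $m^\circ=(1-\kappa)\hat m+\kappa m_0$. This is an average of bounded i.i.d. vectors with covariance at least $\eta I/4$. For any fixed $b>0$, Esseen's (1966) inequality states that a random vector $S\in\mathbb R^D$ satisfies
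$$\sup_x\Pr[|S-x|\le1]\le C(D,b)\int_{|\zeta|\le b}\big|\mathbb E\,\mathrm e^{\mathrm i\langle\zeta,S\rangle}\big|\,d\zeta.$$
By Taylor expansion, the characteristic function of each summand has modulus at most $\mathrm e^{-c|\zeta|^2}$ on a fixed ball. A sum of at least $N/3$ summands therefore lies in a given unit ball with probability at most $CN^{-D/2}$. Covering a ball of radius $3Ns_0$ by unit balls gives
$$\Pr[|m^\circ-x|\le3s_0]\le C(s_0\sqrt N)^D\exp\big(-cN|x-\mathbb Em^\circ|^2\big). \tag{9}$$
To obtain the exponential factor when $|x-\mathbb Em^\circ|>6N^{-1/2}$, split the sample in half. On the event in (9), the contribution of one half deviates from its mean by at least $|x-\mathbb Em^\circ|/4$. Apply Hoeffding's inequality to that half, condition on it, and apply the small-ball bound to the other half.

Now split $\Sigma$ into shells of width $N^{-1/2}$ around $\mathbb Em^\circ$. By Lemma 2, its part in shell $i\ge0$ is covered by $C((i+1)/(s_0\sqrt N))^{D-j}$ balls of radius $s_0$ centered in that part. Summing (9) yields
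$$\Pr[\operatorname{dist}(m^\circ,\Sigma)<2s_0]\le C(s_0\sqrt N)^j\sum_{i\ge0}(i+1)^{D-j}\mathrm e^{-ci^2}\le\delta/2.$$
This proves part 2.

**Step 5: Lipschitz weights.** Represent each coordinate of $h\in[-1,1]^p$ as $h_i(b)=\sum_{l\ge1}2^{-l}b_{il}$, with digits $b_{il}\in\{-1,1\}$. Let $\kappa=c\epsilon$, and draw independent $\xi_{il}$ uniformly from $[-\kappa l^{-2},\kappa l^{-2}]$. Writing $\hat R$ for the empirical risk, define
$$\Psi(b)=\hat R(h(b))-\sum_{i,l}\xi_{il}b_{il},\qquad d_{il}=\min_{b_{il}=-1}\Psi-\min_{b_{il}=1}\Psi.$$
The minima exist by compactness. The margin $d_{il}$ equals $2\xi_{il}$ plus a quantity independent of $\xi_{il}$. Hence, for every fixed sample,
$$\Pr[|d_{il}|\le s]\le sl^2/\kappa. \tag{10}$$
Let $s_0=c\kappa\delta$, and output the weights
$$h_i=\sum_{l\ge1}2^{-l}\operatorname{clip}_{[-1,1]}\big(2^{l/2}d_{il}/s_0\big).$$
By (10), all margins satisfy $|d_{il}|\ge s_02^{-l/2}$ except with probability $\delta/2$. The output digits are then those of the minimizer of $\Psi$, so the empirical suboptimality is at most $C\kappa$. By Dudley's entropy bound and McDiarmid's inequality, $\sup_h|\hat R-R_\mu|\le C\sqrt{\log(1/\delta)/N}$ except with probability $\delta/2$. The learner is therefore accurate.

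Replacing one example changes each margin by at most $2/N$. With $\bar s=\max\{s_0,1/N\}$, the $l$-th term of $h_i$ changes by at most $2^{1-l/2}/(N\bar s)$. It changes only if $|d_{il}|\le3\bar s$. By (10) and Minkowski's inequality, the stability in $L^q$ is at most
$$C\sum_{l\ge1}\frac{2^{-l/2}}{N\bar s}\Big(\frac{l^2\bar s}\kappa\Big)^{1/q}\le C\,\Gamma_{q,1}.\qquad∎$$

## C Proof of Theorem 3

**(a)** Suppose the midpoint condition holds, and let $h_0,h_1$ minimize $R_{\mu_0}$. The dominating hypothesis $h$ is also a minimizer, so the inequality is an equality on the support of $\mu_0$. Every set in Definition 1 is thus closed and midpoint convex, hence convex.

Conversely, let $j=\infty$. Fix $n$ examples, let $\mathcal L\subset\mathbb R^n$ be the set of loss vectors on them, and let $\bar v$ be the midpoint of the vectors of $h_0$ and $h_1$. For $b>0$, let $v$ minimize $\sum_i\exp(b(v_i-\bar v_i))$ over $\operatorname{conv}\mathcal L$. Comparison with $\bar v$ gives $v_i\le\bar v_i+(\log n)/b$.

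By first-order optimality, $v$ minimizes the risk for the distribution with masses proportional to $\exp(b(v_i-\bar v_i))$. It is therefore a convex combination of optimal loss vectors. Using point masses as tests in Definition 1 shows that these vectors form a convex set, so $v\in\mathcal L$. Since $b$ and the examples are arbitrary, compactness of $\mathcal H$ gives one hypothesis satisfying the inequality at every $w$.

**(b)** Put $B_0=M_{yx}M_{xx}^{-1}$ and $H=(1-\lambda)B_0M_{xx}B_0^\top+\lambda M_{yy}$. Given a hypothesis, choose a rank-$k$ orthogonal projector $\Pi$ whose range contains that of $\Theta$. Orthogonal decomposition expresses its risk as
$$\operatorname{tr}M_{yy}-\operatorname{tr}(\Pi H)+(1-\lambda)\,\mathbb E|(\Theta W_u-\Pi B_0)x|^2+\lambda\,\mathbb E|(\Theta W_e-\Pi)y|^2.$$
For each $\Pi=UU^\top$ with $U^\top U=I$, the last two terms vanish at $(\Theta,W_u,W_e)=(U,U^\top B_0,U^\top)$. These weights obey the norm bounds. Since $M\succ0$, the optimal losses are exactly
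$$\ell_\Pi=(1-\lambda)|y-\Pi B_0x|^2+\lambda|y-\Pi y|^2,$$
where $\Pi$ maximizes $\operatorname{tr}(\Pi H)$. The range of such a projector contains all eigenspaces of $H$ above the $k$-th eigenvalue, together with an arbitrary subspace of fixed dimension in the $k$-th eigenvalue's eigenspace. These choices form a Grassmannian, which is connected. Every single test risk thus has an interval as its image, so $j\ge2$.

Now let $B_0$ be diagonal, with $k-1$ entries equal to $\frac12$, followed by two entries equal to $\frac14$, and then zeros. Take a spanning distribution $\mu_0$ with
$$M=\frac1{2(d_x+d_y)}\begin{pmatrix}I&B_0^\top\\B_0&I\end{pmatrix}.$$
It belongs to $\mathcal P$. The optimal projectors contain the first $k-1$ coordinate directions and a line at an arbitrary angle $\varphi$ in the next two. Entries $(k,k)$ and $(k,k+1)$ of $\Pi B_0$ trace the circle $\frac14(\cos^2\varphi,\cos\varphi\sin\varphi)$.

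Because $\mu_0$ is spanning, it has small reweightings $\mu_1,\mu_2$ that change only the respective entries of $M_{yx}$ and their transposes. The corresponding test risks trace an ellipse, so $j=2$. These reweightings leave $M_{yy}$ fixed. The map $f$ of Appendix A therefore depends only on prediction losses, and stability of those losses suffices for the lower bounds.

Assumption 1(a) holds with $\psi(w)=ww^\top$, whose convex hull consists of the positive semidefinite matrices of trace at most one. The set $\mathcal L$ is semialgebraic. Finally, multiplying $\Theta$ by $\tau$ turns $\ell_\Pi$ into
$$(1-\lambda)|y-\tau\Pi B_0x|^2+\lambda|y|^2-(2\tau-\tau^2)\,y^\top(\lambda\Pi)y.$$
Both $\Pi B_0$ and $\lambda\Pi$ are affine functions of the coefficients of $\ell_\Pi$. This gives a polynomial map $\sigma$ as required by Assumption 1(c).

**(c)** Choose inputs $x_1,\dots,x_n$ such that $\mathcal M=\{(h(x_i))_{i\le n}:h\in\mathcal H\}$ spans a space $E$ of dimension greater than $p(p+3)/2$. Choose a finite $\mathcal Y_0\subset\mathcal Y$ with $0$ in the interior of its convex hull. If the example space is finite, use all inputs and targets.

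The set $\mathcal M$ is compact and definable, has dimension at most $p$, and contains $0$. By $C^2$ cell decomposition (van den Dries, 1998), the points near which it is a $C^2$ submanifold are dense in it. For small $b>0$, choose such a point $z_0$ with $|z_0|\le b^2$. The first and second derivatives of a local parametrization at $z_0$ span at most $p+p(p+1)/2$ dimensions. Some unit vector $\zeta\in E$ is orthogonal to all of them. By Taylor's theorem,
$$g(z)=\frac{\langle\zeta,z-z_0\rangle}{|z-z_0|^2},\qquad g(z_0)=0,$$
is continuous on $\mathcal M$. Let $g^*$ be its maximum.

Since $\mathcal M=-\mathcal M$ spans $E$, some $z_1\in\mathcal M$ has $\langle\zeta,z_1\rangle\ge c$, where $c$ does not depend on $\zeta$. Evaluating $g$ at $bz_1$ gives $g^*\ge c/b$ for small $b$. The vector $\bar y=z_0+\zeta/(2g^*)$ can therefore be made arbitrarily small. It satisfies
$$|z-\bar y|^2-|z_0-\bar y|^2=|z-z_0|^2\big(1-g(z)/g^*\big).$$
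So the points of $\mathcal M$ nearest to $\bar y$ are $z_0$ and the nonempty compact set $\{g=g^*\}$. The functional $\langle\zeta,z-z_0\rangle$ is zero at $z_0$ and bounded below by a positive number on that set. Its image on the nearest points is not convex.

Let $\mu_0$ have uniform inputs $x_i$, and conditional target distributions of full support on $\mathcal Y_0$ with means $\bar y_i$. Its risk is $|z-\bar y|^2/n$ plus a constant. Define $\mu_1$ in the same way with means $\bar y+b'\zeta$, for a small $b'>0$. Then $R_{\mu_1}-R_{\mu_0}=-2b'\langle\zeta,z\rangle/n$ plus a constant, which proves $j=1$.

On a finite example space, let $\psi$ list the indicators of all examples but one, and let $\Omega$ be the open simplex. This gives Assumption 1(a) and (b). The identity
$$|h(x)-y|^2-|h(x)-y'|^2=-2\langle h(x),y-y'\rangle+|y|^2-|y'|^2$$
shows that $h(x)$ is an affine function of the loss vector. Hence $h\mapsto\tau h$ acts polynomially on loss vectors, which gives Assumption 1(c).

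**(d)** Let $\mathcal H$ and $\mathcal W$ be the closed unit ball of $\mathbb R^i$. Take $\psi(w)=w$, let $\Omega$ be the open unit ball, and set
$$\ell(h,w)=\tfrac13\big(2-|h|^2-\langle h,w\rangle\big).$$
Assumption 1 holds with the scaling $h\mapsto\tau h$. The minimizer is unique unless $\mathbb Ew=0$, in which case the minimizers form the unit sphere. Every risk is affine on that sphere. An affine map to fewer than $i$ dimensions has the same image on the sphere as on the ball, and this image is convex. On the other hand, $i$ tests with linearly independent means map the sphere to the boundary of an ellipsoid. Thus $j=i$. ∎
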